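# The Volume of the Hamiltonian Circuit Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hamiltonian circuit polytope is spanned by the vertices of the permutohedron that represent a single cycle, which is one vertex in $n$. We ask how much of the permutohedron it fills. For the domain $\{1,\dots,n\}$ we show that the fraction is $1-2I_1(2)/(en)+O(n^{-2})$, where $I_1$ is a modified Bessel function, and we identify the facets responsible for the loss. We also give a hierarchy of polynomial-size relaxations whose relative excess volume on level $d$ has exact order $n^{-d-1}$. For arbitrary domains, we prove that two variable bounds account for all but a vanishing fraction of the permutohedron's volume among the points that are lost. This yields a necessary and sufficient condition for the two polytopes to have asymptotically equal volume.

## 1 Introduction

Let $v_1<\dots<v_n$ be real numbers, called the *domain*. A rearrangement $x$ of $v$ defines a successor map, in which $j$ follows $i$ when $x_i=v_j$. It is a *circuit* if this map is a single cycle. The convex hull of all rearrangements is the *permutohedron* $P_n(v)$, and the convex hull of the circuits is the *hamiltonian circuit polytope* $H_n(v)$. We write $P_n$ and $H_n$ when the domain is $\{1,\dots,n\}$.

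Genç-Kaya and Hooker [6] introduced $H_n(v)$ as the polytope of the circuit constraint. They showed that it has the same dimension as $P_n(v)$ for $n\ge4$, and they found a hierarchy of facets of $H_n$ that grows more intricate at each level. Their work leaves open how much these facets remove. Our objective is to answer this question in terms of volume, which to our knowledge has not been done.

Although $H_n$ keeps only a fraction $1/n$ of the vertices of $P_n$, it loses only a fraction of order $1/n$ of the volume. We prove that
$$
\frac{\operatorname{vol}H_n}{\operatorname{vol}P_n}=1-\frac{2I_1(2)}{e\,n}+O(n^{-2}),\qquad I_1(2)=\sum_{j\ge0}\frac1{j!\,(j+1)!},
$$
where $2I_1(2)/e=1.1703\ldots$. The situation depends on the domain. For example, when $v_i=M^i$ and $M=M(n)>1$, the ratio of volumes tends to 1 if and only if $M=o(n)$.

The paper is organized as follows. After reviewing earlier work, we develop a test for membership in $H_n(v)$. We use it to show that, for every domain, the bounds $x_1\ge v_2$ and $x_n\le v_{n-1}$ describe $H_n(v)$ within $P_n(v)$ up to a negligible set (Theorem 4). We then specialize to $\{1,\dots,n\}$ and determine the order of the error at each level of a hierarchy of relaxations (Theorem 9). An exact computation on level 1 gives the formula above (Theorem 11). One probabilistic lemma is proved in the Appendix.

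## 2 Product Matrices and Volumes

Minimizing $\sum_i a_ix_i$ over $H_n(v)$ is the traveling salesman problem with the product cost matrix $(a_iv_j)$. Sarvanov [12] showed that it is NP-hard when $a$ and $v$ are both part of the input. The standard approach is the subtour patching method of Gilmore and Gomory [7], which merges the cycles of an optimal assignment by adjacent transpositions. Its theory was developed by Burdyuk and Trofimov [3] and is surveyed in [4, 8]. Lemma 2 and the dominance argument in Lemma 6 are versions of results from this theory, and we prove them in the form we need. Deineko, Shabtay and Steiner [5] showed that a patching heuristic is asymptotically optimal for product matrices. Such results concern one objective at a time, whereas a point belongs to $H_n(v)$ only if no objective separates it.

Volume was proposed as a measure of the strength of a relaxation by Lee and Morris [9]; see [1] for a recent study of the cut polytope. Volumes of permutohedra are treated in depth by Postnikov [10]. As in that paper, we measure volume in a hyperplane $\sum_ix_i=\text{const}$ by deleting one coordinate, so that $\operatorname{vol}P_n=n^{n-2}$. We write $\Pr$ and $\mathbb E$ for probability and expectation when $x$ is uniformly distributed in $P_n(v)$.

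We use three standard facts of convex geometry (see [13]). The first is the Brunn–Minkowski inequality. The second is its consequence that an affine function of a uniform point in a convex body has a log-concave density, and hence a log-concave tail. The third is that the unit normals of a polytope's facets, weighted by area, sum to zero.

## 3 Slacks and Patching

We begin with a test for membership. Write $[n]=\{1,\dots,n\}$, $[a,b]=\{a,\dots,b\}$ and $w_k=v_{k+1}-v_k$. The *slack* of $A\subseteq[n]$ at $x$ is
$$
s_x(A)=\sum_{i\in A}x_i-(v_1+\dots+v_{|A|}).
$$
By Rado's theorem [10, Proposition 2.5], $x\in P_n(v)$ if and only if all slacks are nonnegative and $s_x([n])=0$. An *ordering* is a permutation $\pi$ of $[n]$. It determines the chain of sets $A_k=\{\pi(1),\dots,\pi(k)\}$.

**Lemma 1.** *Let $Q\subseteq P_n(v)$ be a polytope and $x\in P_n(v)$. If for every ordering there is a $z\in Q$ with $s_z(A_k)\le s_x(A_k)$ for all $k$, then $x\in Q$.*

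*Proof.* Given $a\in\mathbb R^n$, choose $\pi$ with $a_{\pi(1)}\ge\dots\ge a_{\pi(n)}$. Summation by parts gives
$$
az-ax=\sum_{k=1}^{n-1}\big(a_{\pi(k)}-a_{\pi(k+1)}\big)\big(s_z(A_k)-s_x(A_k)\big). \tag{1}
$$
Thus $az\le ax$ for some $z\in Q$, and no $a$ separates $x$ from $Q$. $\square$

Fix an ordering $\pi$. Each vertex $z$ of $P_n(v)$ is given by $z_{\pi(i)}=v_{\psi(i)}$ for a permutation $\psi$. Its successor map is $\psi\pi^{-1}$, and $s_z(A_k)=\sum_{i\le k}(v_{\psi(i)}-v_i)$.

We call the pair $\{k,k+1\}$ *link* $k$. For $S\subseteq[n]$, let $\partial S$ be the set of links with exactly one end in $S$. For a set $T$ of links, let $G_T$ be the graph on $[n]$ whose edges are the pairs $\{i,\pi(i)\}$ and the links in $T$. Then $S$ is a union of components of $G_T$ exactly when $\pi(S)=S$ and $\partial S\cap T=\emptyset$. We say that $T$ *connects* if $G_T$ is connected. An *orientation* places one of the arcs $k\to k+1$ or $k+1\to k$ between each two consecutive links.

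**Lemma 2.** *Let $T$ be a minimal connecting set, and fix an orientation. There is a circuit $z$ such that $s_z(A_k)=0$ for $k\notin T$, while for $k\in T$ the slack $s_z(A_k)$ is the sum of $w_i$ over the links $i$ reachable from $k$ within $T$, including $k$.*

*Proof.* List $T$ so that the tail of each arc precedes its head. Put token $i$ in position $i$, and for each $k$ in the list swap the tokens in positions $k$ and $k+1$. Let $\psi(i)$ be the final position of token $i$. Because $T$ is a spanning tree on the cycles of $\pi$, each swap merges two cycles of the successor map. So $\psi\pi^{-1}$ is a single cycle.

No token crosses a link outside $T$. Exactly one token crosses $k\in T$ in each direction, and each keeps moving as long as the next link belongs to $T$ and comes later in the list. If the links reachable from $k$ form the interval $[p,q-1]$, these tokens stop at $p$ and $q$. Thus $\psi([k])$ is $[k]$ with $p$ replaced by $q$, and the slack is $v_q-v_p$. $\square$

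For example, let $v=(1,2,3,4)$, let $\pi$ be the identity, and orient the links as $1\to2\leftarrow3$. We obtain the circuit $(3,1,4,2)$, with slacks $2,1,2$.

## 4 General Domains

Every circuit satisfies $x_1\ge v_2$ and $x_n\le v_{n-1}$. We show that nothing else affects the volume in the limit. Arguments about small values also apply to large values, by means of the *reflection* that replaces $x_i$ with $-x_{n+1-i}$ and $v_i$ with $-v_{n+1-i}$.

Fix $0<\lambda\le\frac12$ and let $n\ge8$. Put $w_i'=(1-\lambda)w_i$ for $i\in\{1,n-1\}$ and $w_i'=w_i$ for the other links. Define
$$
\theta_1=w_1+\lambda(w_2+w_3),\qquad \theta_{n-1}=w_{n-1}+\lambda(w_{n-2}+w_{n-3}),
$$
and $\theta_k=\sum_{|i-k|\le2}w_i'$ for $2\le k\le n-2$. A nonempty proper subset $A$ of $[n]$ is *tight* if $s_x(A)<\theta_{|A|}$.

**Lemma 3.** *Given $\lambda$ and $\varepsilon>0$, there are $m\ge2$ and $n_0$ such that, for $n\ge n_0$ and every domain, the following hold with probability at least $1-\varepsilon$. Here $W=[1,m]\cup[n-m+1,n]$.*

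*(a) No set $A$ with $m\le|A|\le n-m$ is tight.*

*(b) Every tight set with $2\le|A|<m$ is disjoint from $W$, and every tight set with $n-m<|A|\le n-2$ contains $W$.*

*Proof.* See the Appendix. $\square$

**Theorem 4.** *As $n\to\infty$, uniformly over all domains,*
$$
\frac{\operatorname{vol}H_n(v)}{\operatorname{vol}P_n(v)}=\Pr(x_1\ge v_2,\ x_n\le v_{n-1})-o(1).
$$

*Proof.* We first show that $x\in H_n(v)$ whenever (a), (b) and the following conditions hold:

(c) $x_1\ge v_1+\theta_1$ and $x_n\le v_n-\theta_{n-1}$;

(d) $x_n\ge v_1+\theta_1/2$ and $x_1\le v_n-\theta_{n-1}/2$.

Fix an ordering. Among the links $2,\dots,n-2$, direct each arc from the odd link to the even one. Choose each of $1\to2$ and $n-1\to n-2$ with probability $\lambda$, and the opposite arc otherwise. No directed path has more than two arcs. Averaging the circuits of Lemma 2, we find that every connecting set $T$ yields a point $z\in H_n(v)$ with
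$$
s_z(A_k)\le\theta_k\ \ (k\in T),\qquad s_z(A_k)=0\ \ (k\notin T). \tag{2}
$$

Let $T$ consist of the links $k$ for which $A_k$ is not tight. If $T$ connects, then (2) supplies the point required by Lemma 1. Suppose it does not. By (a), one component of $G_T$ contains $[m,n-m+1]$. Let $S\subseteq W$ be any other component.

If $S$ meets $[2,m-1]$, let $k$ be its largest element there. Then $k\in\partial S$, so $A_k$ is tight. But $A_k$ contains $\pi(k)\in S\subseteq W$, contrary to (b). The upper end is symmetric, and so $S\subseteq\{1,n\}$. If $1\in S$, then $\{\pi(1)\}$ is tight, and (c) forces $\pi(1)=n$. Similarly, $n\in S$ forces $\pi(n)=1$. Hence $S=\{1,n\}$, and both $T\cup\{1\}$ and $T\cup\{n-1\}$ connect. By (d), the midpoint of the two points given by (2) is as required. Thus $x\in H_n(v)$.

It remains to estimate (c) and (d). Let $F(t)=\Pr(x_1<t)$. Contracting $P_n(v)$ toward a vertex with $x_1=v_1$ shows that $F(t)/(t-v_1)^{n-1}$ is nonincreasing for $t>v_1$. Therefore
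$$
F(v_2+\tau)\le e^{n\tau/w_1}F(v_2)\qquad(\tau\ge0). \tag{3}
$$
Put $D=w_2+w_3$, so that $v_1+\theta_1=v_2+\lambda D$. If $w_1\ge\sqrt\lambda\,nD$, then (3) gives $F(v_2+\lambda D)-F(v_2)\le2\sqrt\lambda$.

Suppose instead that $w_1<\sqrt\lambda\,nD$. If $r$ coordinates of $x$ lie below $v_2+\lambda D$, then nonnegativity of their slack gives $r\lambda D\ge(r-3)D-w_1$. So $r\le6+2\sqrt\lambda\,n$, and symmetry of the coordinates gives $F(v_2+\lambda D)\le6/n+2\sqrt\lambda$.

Finally, six coordinates below $v_1+\theta_1/2$ would imply $3(w_1+\lambda D)>5w_1+3D$, which is impossible. So each half of (d) fails with probability at most $5/n$.

By reflection and Lemma 3, the probability that $x$ satisfies both bounds but lies outside $H_n(v)$ is at most $\varepsilon+4\sqrt\lambda+22/n$ for $n\ge n_0$. Since $\varepsilon$ and $\lambda$ are arbitrary, the theorem follows. $\square$

The two polytopes therefore have asymptotically the same volume unless $v_1$ or $v_n$ is an outlier, in the following sense.

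**Corollary 5.** *For any sequence of domains, $\operatorname{vol}H_n(v)/\operatorname{vol}P_n(v)\to1$ if and only if*
$$
\frac{v_2-v_1}{\sum_{i>2}(v_i-v_2)}\to0\qquad\text{and}\qquad\frac{v_n-v_{n-1}}{\sum_{i<n-1}(v_{n-1}-v_i)}\to0 .
$$

*Proof.* Write the first ratio as $\rho=w_1/Z$, and let $p=F(v_2)$. By Theorem 4 and reflection, it suffices to show that $p\to0$ if and only if $\rho\to0$.

Let $X=x_1-v_2$. The convex functions $\sum_i(x_i-v_2)^+$ and $\sum_i(x_i-v_2)^-$ equal $Z$ and $w_1$ at every vertex. Hence
$$
\mathbb EX^+\le Z/n,\qquad \mathbb EX^-\le w_1/n,\qquad \mathbb EX=(Z-w_1)/n .
$$
Markov's inequality gives $F(v_2+2Z/n)\ge\frac12$, and so $p\ge\frac12e^{-2/\rho}$ by (3).

For the other direction, let $t=2w_1/(np)$. Then $\Pr(X<-t)\le p/2$, so that $\Pr(X\ge0)\le(1-p/2)\Pr(X\ge-t)$. Log-concavity now gives $\Pr(X\ge\tau)\le e^{-p\tau/(2t)}$ for $\tau\ge0$. Thus $(Z-w_1)/n\le\mathbb EX^+\le2t/p$, and $p^2\le4\rho/(1-\rho)$ when $\rho<1$. $\square$

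For $v_i=M^i$, the first ratio is at most $1/(n-2)$ and the second lies between $(M-1)/n$ and $M/(n-2)$. This gives the example in the introduction.

## 5 A Hierarchy of Relaxations

From here on the domain is $\{1,\dots,n\}$, so that every $w_k=1$. For $S\subsetneq[n]$, let $P^S$ be the convex hull of the vertices of $P_n$ that have no cycle contained in $S$. In the terminology of [6], these are the vertices for which $x(S)$ is an $S$-circuit. Define
$$
Q_d=\bigcap_{|S|\le d}P^S,\qquad\text{so that}\qquad P_n=Q_0\supseteq Q_1\supseteq\dots\supseteq H_n .
$$
Each $P^S$ is the convex hull of at most $n^d$ permutohedra, one for each $S$-circuit, and each of these is a projection of an assignment polytope. By Balas's theorem on unions of polytopes [2], $Q_d$ has an extended formulation of polynomial size when $d$ is fixed.

**Lemma 6.** *Fix an ordering and a set $T$ of links. Suppose that $S\subsetneq[n]$ and that $[n]\setminus S$ lies in one component of $G_T$. Then for every $x\in P^S$ there is a $z\in H_n$ with $s_z(A_k)\le s_x(A_k)$ for $k\notin T$ and $s_z(A_k)\le|S|+3$ for $k\in T$.*

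*Proof.* By averaging, we may assume that $x$ is a vertex with no cycle in $S$, given by $x_{\pi(i)}=\psi(i)$. Let $U=\{k:\psi([k])\ne[k]\}$. Then $T\cup U$ connects. Otherwise $G_{T\cup U}$ has a component $S'\subseteq S$, and $\psi$ preserves $[k]$ for each $k\in\partial S'$. So both $\pi$ and $\psi$ preserve $S'$, and $x$ has a cycle in $S$.

Choose a minimal connecting set $T_0\cup U_0$, where $T_0\subseteq T$, $U_0\subseteq U\setminus T$, and $G_{T_0}$ has the same components as $G_T$. Then $|U_0|\le|S|$. Orient consecutive links as follows:

- within $T_0$, from odd to even;
- between $T_0$ and $U_0$, toward $U_0$;
- within $U_0$, as $i-1\to i$ if $\psi^{-1}(i)\ge i$, and as $i\to i-1$ otherwise.

Let $z$ be the circuit of Lemma 2. From a link of $T_0$ one can reach at most three links of $T_0$, and hence at most $|S|+3$ links in all.

From $k\in U_0$ one reaches an interval $[p,q-1]\subseteq U_0$, and $s_z(A_k)=q-p$. By the third rule, $\psi([k])$ contains all of $[p+1,k]$ and none of $[k+1,q-1]$. Since $\psi([k])\ne[k]$, it omits some element $\le p$ and includes some element $\ge q$. Hence $s_x(A_k)\ge q-p$. All other slacks $s_z(A_k)$ are zero. $\square$

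Level $d$ of the facet hierarchy in [6] consists of inequalities with positive coefficients on a set $J$ of $m$ indices such that $J\cap[m]=[m-d+1,m]$. The relaxation $Q_d$ implies all of them.

**Corollary 7.** *Let $\sum_{j\in J}a_jx_j\ge\alpha$ be valid for $H_n$, where all $a_j>0$ and $|J|=m<n$. If $|J\cap[m]|\le d$, then it is valid for $Q_d$.*

*Proof.* Put $a_j=0$ outside $J$ and order the indices by decreasing $a_j$, so that $A_m=J$. Take $T=[m+1,n-1]$ and $S=J\cap[m]$. A component of $G_T$ that omits $n$ lies in $[m]$ and is preserved by $\pi$, so it lies in $S$. Thus Lemma 6 applies to any $x\in Q_d$. The terms of (1) with $k\in T$ vanish, and so $ax\ge az\ge\alpha$. $\square$

We next bound the volume of the region in which patching is expensive. Fix $c\ge1$. Let $\mathcal E_S$ be the set of $x\in P_n$ for which some ordering has $\pi(S)=S$ and $s_x(A_k)<c$ for all $k\in\partial S$. Let $\nu(x)$ be the number of $k\in[n-1]$ for which some set of size $k$ has slack less than $c$.

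**Lemma 8.** *There is a constant $\Gamma\ge2$, depending only on $c$, such that for all $r\ge1$ and $1\le t<n$,*
$$
\mathbb E\binom{\nu}{r}\le\Gamma^r,\qquad\sum_{|S|=t,\ |\partial S|=r}\Pr(\mathcal E_S)\le2\Gamma^r\binom nt^{-1}.
$$

*Proof.* Fix sets $\emptyset=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_{r+1}=[n]$, and let the block $X_{i+1}\setminus X_i$ have size $n_i$. Fix also the slacks $\sigma_i=s_x(X_i)\in[0,c)$.

Consider block $i$, write $N=n_i$, and let $\mu$ be the mean of its coordinates. If $Y$ is a subset of the block with $0<j=|Y|<N$, then $s_x(X_i\cup Y)\ge0$ gives
$$
\sum_{l\in Y}(x_l-\mu)\ \ge\ -\frac{j(N-j)}2-\Big(1-\frac jN\Big)\sigma_i-\frac jN\sigma_{i+1}\ \ge\ -\Big(1+\frac{2c}{N-1}\Big)\frac{j(N-j)}2 .
$$
So the block's coordinates lie in a translate of $(1+\frac{2c}{N-1})P_N$, whose volume is at most $e^{2c}N^{N-2}$. This bound also holds for $N=1$.

Integrating over $\sigma_1,\dots,\sigma_r$, we see that the points with all $s_x(X_i)<c$ have volume at most $c^re^{2c(r+1)}\prod_in_i^{n_i-2}$. By Stirling's formula, their probability is at most
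$$
\frac{\prod_in_i!}{n!}\,\phi,\qquad\text{where}\quad\phi=\gamma^r\Big(\frac n{n_0\cdots n_r}\Big)^{5/2}
$$
and $\gamma$ depends only on $c$. Some $n_i$ is at least $n/(r+1)$. The sum of $\phi$ over all compositions $(n_0,\dots,n_r)$ of $n$ is therefore at most $\gamma^r(r+1)^{7/2}\zeta(5/2)^r\le\Gamma^r$.

The sets of least slack of each size can be chosen nested, by sorting the coordinates. There are $n!/\prod_in_i!$ chains with given block sizes, and the first bound follows.

For the second, $\partial S$ divides $[n]$ into intervals of lengths $n_0,\dots,n_r$, alternately inside and outside $S$. When $\pi(S)=S$, their images under $\pi$ can be chosen in $t!\,(n-t)!/\prod_in_i!$ ways. Hence
$$
\Pr(\mathcal E_S)\le\binom nt^{-1}\gamma^r\Big(\frac n{n_0\cdots n_r}\Big)^{5/2}. \tag{4}
$$
Each composition arises from two sets $S$, which gives the second bound. $\square$

**Theorem 9.** *For each fixed $d\ge0$,*
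$$
\operatorname{vol}(Q_d\setminus H_n)=\Theta(n^{-d-1})\operatorname{vol}P_n .
$$

*Proof.* We begin with the upper bound, taking $c=d+3$ and $n$ large. Let $x\in Q_d\setminus H_n$. Choose an ordering for which the condition of Lemma 1 fails with $Q=H_n$, and let $T=\{k:s_x(A_k)\ge c\}$. By Lemma 6, every component of $G_T$ has fewer than $n-d$ elements.

It follows that some union $S$ of components has $d<|S|\le n/2$. Indeed, if a component has more than $d$ elements, we take it or its complement. Otherwise we accumulate components until their total size first exceeds $d$. Then $x\in\mathcal E_S$ and $|\partial S|\le\min\{2|S|,\nu(x)\}$. By Lemma 8,
$$
\Pr(Q_d\setminus H_n)\le\Pr(\nu>\sqrt n)+\sum_{d<t\le n/2}4\,\Gamma^{\min\{2t,\sqrt n\}}\binom nt^{-1}.
$$
The first term is $O(n^{-d-1})$, by the moment bound with $r=2d+2$. In the sum, the terms with $t\le\sqrt n$ are bounded by $4\Gamma^{2t}/\binom nt$. These bounds decrease geometrically and add up to $O(n^{-d-1})$. The remaining terms add up to at most $4n\Gamma^{\sqrt n}/\binom n{\lfloor\sqrt n\rfloor}$, which is smaller than any power of $n$.

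For the lower bound, put $\ell=d+1$ and $N=n-\ell$. Let $\mathcal Z\subset\mathbb R^\ell$ consist of the $\ell$-cycle $z^0=(2,\dots,\ell,1)$ and all $\ell$-tuples of distinct values from $[\ell+1,2\ell+1]$. The latter affinely span $\mathbb R^\ell$. For $z\in\mathbb R^\ell$, let $K_z=\{x'\in\mathbb R^N:(z,x')\in Q_d\}$.

If $z\in\mathcal Z$, then $K_z$ contains $H_N(v')$ up to a permutation of coordinates, where $v'$ lists the values not used by $z$. For $z=z^0$, this is because a circuit on $[\ell+1,n]$ completes $z^0$ to a permutation with two cycles, both longer than $d$. For any other $z$, the completions to a circuit become the circuits on $v'$ when the arcs $i\to z_i$ are contracted.

Consecutive values of $v'$ differ by at least 1 and at most $\ell+1$. So $P_N(v')$ contains a translate of $P_N$, and Corollary 5 gives $\operatorname{vol}K_z\ge\frac12N^{N-2}$ for large $n$. By convexity of $Q_d$ and the Brunn–Minkowski inequality, this bound holds for all $z\in\operatorname{conv}\mathcal Z$.

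No circuit maps $[\ell]$ to itself, so $\sum_{i\le\ell}x_i\ge\binom{\ell+1}2+1$ on $H_n$. This inequality is violated by $z^0$, and hence on a part of $\operatorname{conv}\mathcal Z$ with volume $\kappa>0$ independent of $n$. Therefore
$$
\operatorname{vol}(Q_d\setminus H_n)\ge\tfrac12\kappa N^{N-2}=\Omega(n^{-\ell})\,n^{n-2}.\qquad\square
$$

## 6 Volume of the Polytope

By Theorem 9, we can find the volume of $H_n$ to first order by studying $Q_1$. For $k\in[n]$ and a set $A\not\ni k$ of size $k-1$, consider the inequality
$$
x_k+2\sum_{i\in A}x_i\ge k^2+1. \tag{5}
$$
It is equivalent to $s_x(A)+s_x(A\cup\{k\})\ge1$. For $k=1$ it is the bound $x_1\ge2$. For $k\ge2$, $A\subseteq[k+1,n]$ and $n-k\ge4$, it is one of the level 1 facets of [6].

Let $R_{k,A}$ be the part of $P_n$ that violates (5), and let $R_k=P_n\setminus P^{\{k\}}$. Let $f(N,q)$ be the number of forests with $q$ components on $N$ labeled vertices, with $f(0,0)=1$.

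**Lemma 10.** *For $n\ge3$, each $R_k$ is the disjoint union of the sets $R_{k,A}$, and*
$$
\sum_{k=1}^n\operatorname{vol}R_k=\sum_{q\ge1}\frac{2^q}{q!}\,f(n-1,q).
$$

*Proof.* A vertex that violates (5) has both slacks equal to zero, so that $x_k=k$. Hence (5) is valid for $P^{\{k\}}$.

Conversely, suppose that $x\in P_n$ satisfies (5) for all $A$, and fix an ordering. If $\pi(k)\ne k$, the vertex with $\psi$ equal to the identity lies in $P^{\{k\}}$ and has zero slack on the whole chain. If $\pi(k)=k$, the vertices with $\psi=(k-1\ \,k)$ and $\psi=(k\ \,k+1)$ lie in $P^{\{k\}}$; only one of them exists when $k\in\{1,n\}$. Their only nonzero slack on the chain is 1, at $A_{k-1}$ and $A_k$ respectively. Since $s_x(A_{k-1})+s_x(A_k)\ge1$, a convex combination of them satisfies Lemma 1. Thus $x\in P^{\{k\}}$.

For any sets $X,Y$ and any $x\in P_n$,
$$
s_x(X)+s_x(Y)=s_x(X\cup Y)+s_x(X\cap Y)+|X\setminus Y|\,|Y\setminus X|\ \ge\ |X\setminus Y|\,|Y\setminus X|. \tag{6}
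$$
If $A\ne A'$, we apply (6) to $A,A'$ and to $A\cup\{k\},A'\cup\{k\}$. The four slacks sum to at least 2, so $R_{k,A}$ and $R_{k,A'}$ are disjoint.

Now let $1<k<n$, and fix $\alpha=s_x(A)$ and $\beta=s_x(A\cup\{k\})$ with $\alpha,\beta\ge0$ and $\alpha+\beta<1$. We claim that the corresponding section of $P_n$ is
$$
P_{k-1}(1,\dots,k-2,\,k-1+\alpha)\times\{k+\beta-\alpha\}\times P_{n-k}(k+1-\beta,\,k+2,\dots,n).
$$
The section lies in this product by Rado's theorem. Conversely, each vertex of the product is a rearrangement of $(1-\alpha-\beta)u+\alpha u'+\beta u''$. Here $u=(1,\dots,n)$, and $u',u''$ result from swapping entry $k$ with entry $k-1$ or $k+1$. So the product lies in $P_n$, as claimed.

Let $\Delta_J$ be the convex hull of the unit vectors indexed by $J\subseteq[j]$. Postnikov [10, Theorems 5.1 and 9.3] showed that $(j-1)!\operatorname{vol}\sum_Jy_J\Delta_J$ is the sum of $y_{J_1}\cdots y_{J_{j-1}}$ over all sequences in which any $i$ of the sets have at least $i+1$ elements in their union. The polytope $P_j(1,\dots,j-1,j+\alpha)$ is a translate of $\sum_{|J|=2}\Delta_J+\alpha\Delta_{[j]}$. The admissible sequences consist of the edges of a forest with $a$ components, together with $a-1$ copies of $[j]$. Its volume is therefore
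$$
\sum_{a\ge1}f(j,a)\frac{\alpha^{a-1}}{(a-1)!}.
$$
The last factor of the product is of the same form, up to reflection. Integrating over $\alpha+\beta<1$, we obtain
$$
\operatorname{vol}R_{k,A}=\sum_{a,b}\frac{f(k-1,a)\,f(n-k,b)}{(a+b)!}.
$$
This formula also holds for $k=1$ and $k=n$, where there is only one slack to integrate. Summing over $k$ and $A$ counts each forest on $n-1$ vertices with $q$ components $2^q$ times, once for each way of assigning its components to $A$ or to the complement. $\square$

As an illustration, take $n=3$. The two bounds each cut area $3/2$ from the hexagon $P_3$, and the two inequalities with $k=2$ each cut area $1/2$. The total is $4=2f(2,1)+2f(2,2)$.

**Theorem 11.** *As $n\to\infty$,*
$$
\operatorname{vol}H_n=n^{n-2}\Big(1-\frac{2I_1(2)}{e\,n}+O(n^{-2})\Big).
$$

*Proof.* We first show that the regions $R_k$ overlap little. Let $x\in R_{k,A}\cap R_{l,B}$ with $k<l$. The sets $A$, $A\cup\{k\}$, $B$, $B\cup\{l\}$ all have slack less than 1. By (6), any two of them that differ in size are nested. If $l=k+1$, then $A\subset B$ and $A\cup\{k\}\subset B\cup\{l\}$, which forces $B=A\cup\{k\}$.

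So in all cases the sets belong to the chain of an ordering with $\pi(k)=k$ and $\pi(l)=l$. Thus $R_k\cap R_l\subseteq\mathcal E_{\{k,l\}}$ with $c=1$, and Lemma 8 gives $\sum_{k<l}\Pr(R_k\cap R_l)=O(n^{-2})$. Since $P_n\setminus Q_1=\bigcup_kR_k$, the Bonferroni inequalities and Theorem 9 yield
$$
\Pr(x\notin H_n)=\sum_k\Pr(R_k)+O(n^{-2}). \tag{7}
$$

We now evaluate the sum in Lemma 10. Its leading term can be read off from Rényi's asymptotic count of forests [11], but we also need the error. Put $N=n-1$. The exponential generating function of labeled trees is $t-t^2/2$, where $t=ze^t$. The sum therefore equals
$$
N!\,[z^N]\,\Psi(t-t^2/2),\qquad\text{where}\quad\Psi(y)=\sum_{q\ge0}\frac{(2y)^q}{(q!)^2}.
$$
Let $\Phi(t)=\Psi'(t-t^2/2)=\sum_i\phi_it^i$, which is an entire function. By Lagrange inversion, the sum is
$$
(N-1)!\,[t^{N-1}]\,(1-t)\Phi(t)e^{Nt}=N^{N-2}\sum_{i\ge0}(i+1)\phi_i\prod_{j=1}^i\Big(1-\frac jN\Big).
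$$
The product lies between $1-i(i+1)/(2N)$ and 1. Also $\Phi'(1)=0$, so that
$$
\sum_i(i+1)\phi_i=\Phi(1)+\Phi'(1)=\Psi'(1/2)=2I_1(2).
$$
Hence $\sum_k\operatorname{vol}R_k=N^{N-2}\big(2I_1(2)+O(1/n)\big)$. Finally, $N^{N-2}/n^{n-2}=1/(en)+O(n^{-2})$, and (7) completes the proof. $\square$

The leading term is due entirely to inequalities that are already known.

**Corollary 12.** *The bound $x_1\ge2$, the level 1 facets of [6], and their images under $x_i\mapsto n+1-x_{n+1-i}$ cut off a fraction $1-o(1)$ of the volume of $P_n\setminus H_n$.*

*Proof.* For a given $k$, all the regions $R_{k,A}$ have the same volume. When $k$ is fixed, the proportion of sets $A$ contained in $[k+1,n]$ tends to 1. The same applies at the upper end by reflection. Moreover $R_k\subseteq\mathcal E_{\{k\}}$, and so (4) gives $\sum_{m<k<n-m}\Pr(R_k)=O(m^{-3/2}/n)$. Now use $\Pr(Q_1\setminus H_n)=O(n^{-2})$ and Theorem 11, letting $n\to\infty$ and then $m\to\infty$. $\square$

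## 7 Conclusions and Future Research

We determined how much of the permutohedron is filled by the hamiltonian circuit polytope. For arbitrary domains, the limiting fraction is governed by two variable bounds. For the domain $\{1,\dots,n\}$, the fraction lost is asymptotic to $2I_1(2)/(en)$, and nearly all of the loss is due to the bounds and the level 1 facets. Polynomial-size relaxations capture the volume to within any inverse power of $n$. On the other hand, Corollary 7 and Theorem 9 show that any fixed number of levels of the facet hierarchy leaves an inverse polynomial error.

Our proof of Theorem 4 gives no useful rate of convergence, and we do not know whether the error is $O(1/n)$ for all domains. It would also be interesting to know whether Theorem 11 extends to a full expansion in powers of $1/n$.

## Appendix. Proof of Lemma 3

Let $y_1\le\dots\le y_n$ be the sorted coordinates of $x$. Their arrangement in $x$ is uniformly random and independent of $y$. Let $s_k=\sum_{i\le k}(y_i-v_i)$, which is the least slack of a set of size $k$. The gaps between sorted coordinates are
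$$
g_k=y_{k+1}-y_k=w_k+s_{k-1}-2s_k+s_{k+1},\qquad\text{where } s_0=s_n=0.
$$
The vector $(s_1,\dots,s_{n-1})$ is uniformly distributed in the polytope $K$ defined by $s_k\ge0$ and $g_k\ge0$ for all $k\in[n-1]$.

Put $\eta=\varepsilon/8$. By reflection, it suffices to prove (a) and (b) for sets of size at most $n/2$, with failure probability at most $4\eta$.

*Step 1: the distribution of the gaps.* Increasing $s_k$ decreases $g_k$ and preserves all the other inequalities of $K$. So the density of $g_k$ is nonincreasing on $[0,\infty)$. Let $b_k>0$ be its value at 0. Since the density is also log-concave,
$$
\Pr(g_k<t)\le b_kt,\qquad\Pr(g_k>t)\le e^{-b_kt}. \tag{8}
$$
The area of the facet $g_k=0$ is $b_k\|\nabla g_k\|\operatorname{vol}K$. The area-weighted normals of $K$ sum to zero, and the facets $s_k=0$ have nonnegative inner normals. Hence $\sum_kb_k\nabla g_k\le0$ in each coordinate. This says that the sequence $0,b_1,\dots,b_{n-1},0$ is concave. In particular,
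$$
b_i\ge\frac ik\,b_k\ \ (i\le k),\qquad b_i\ge\frac{n-i}{n-k}\,b_k\ \ (i\ge k). \tag{9}
$$

*Step 2: a tight set forces wide gaps.* Let $j=\lceil20/\lambda\rceil$ and $C=2j/\lambda$. For $2\le k\le n/2$ and $n$ large, put $l=\max\{0,k-j\}$ and $r=k+j$. We claim that
$$
s_k<\theta_k\quad\text{implies}\quad\theta_k<C\,(y_r-y_{l+1}). \tag{10}
$$
Solving $2s_i-s_{i-1}-s_{i+1}=w_i-g_i$ on the interval $[l,r]$, and using $s_l,s_r\ge0$, we obtain
$$
s_k\ge\sum_{l<i<r}\omega_i(w_i-g_i),\qquad\omega_i=\frac{(\min\{i,k\}-l)(r-\max\{i,k\})}{r-l}\le j .
$$
Consider a link $i$ with $|i-k|\le2$. There are three cases.

- If $k\ge j$, then $\omega_i\ge(j-2)/2\ge3/2$.
- If $k<j$ and $i\ge2$, then $\omega_i\ge\max\{2,k-2\}\frac{j-2}{j+k}\ge\frac{2(j-2)}{j+4}\ge3/2$.
- If $i=1$, then $k\le3$ and $\omega_1=\frac j{j+k}\ge1-\lambda/2\ge(1+\lambda/2)(1-\lambda)$.

In each case $\omega_iw_i\ge(1+\lambda/2)w_i'$. Hence $s_k\ge(1+\lambda/2)\theta_k-j(y_r-y_{l+1})$, which proves (10).

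*Step 3: proof of (a).* Let $2j\le M\le n/2$, and consider the sizes $k\le n/2$ with $M\le k<2M$. The gaps between $y_{k-j}$ and $y_{k+j}$ have indices $i$ with $M/2\le i\le\min\{3M,3n/4\}$. For these indices, (9) gives $b_i\ge b_M/4$. By (8), except with probability $3Me^{-\sqrt M/4}$, all these gaps are at most $\sqrt M/b_M$. In that case
$$
C(y_{k+j}-y_{k-j})\le h/2,\qquad\text{where}\quad h=4Cj\sqrt M/b_M .
$$

Now let $\delta_i=h\min\{i/M,\,(n-i)/(n-M)\}$. The translation $s\mapsto s+\delta$ lowers $g_M$ by at most $2h/M$ and leaves the other gaps unchanged. It therefore maps $K\cap\{g_M\ge2h/M\}$ into $K\cap\{s\ge\delta\}$. By (8),
$$
\Pr(s\ge\delta)\ge1-2hb_M/M=1-8Cj/\sqrt M .
$$
We have $\delta_k\ge h/2$ for all the sizes under consideration. So outside the two exceptional events, $s_k\ge C(y_{k+j}-y_{k-j})$, and (10) excludes a tight set of size $k$.

Choose $m\ge2j$ so large that the sum of $3Me^{-\sqrt M/4}+8Cj/\sqrt M$ over $M=m,2m,4m,\dots$ is at most $\eta$. This proves (a).

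*Step 4: proof of (b).* Now put $M=m+j$ and let $n\ge2M$. By (8) and (9), $\mathbb Eg_i\le2/b_1$ for $i<M$. So except with probability $\eta$,
$$
y_M-y_1\le\frac{2M}{\eta b_1}.
$$
Let $t_i=\eta/(2ib_1)$. Since $b_i\le ib_1$, we have $\Pr(g_i<t_i)\le\eta/2$. Fix $L\le n$. By Markov's inequality, except with probability $\eta$, the indices $i<L$ with $g_i<t_i$ contribute at most half of $\sum_{i<L}t_i$. In that case
$$
y_L-y_1\ge\frac{\eta\ln L}{4b_1}.
$$
We can therefore choose $L$, independently of $n$ and $v$, so that $y_L-y_1\ge(C+1)(y_M-y_1)$ outside these two events.

Suppose that $A$ is tight, with $2\le k=|A|<m$, and let $i\in A$. Then $\theta_k>s_x(A)\ge s_k+x_i-y_k$. By (10),
$$
x_i<y_k+\theta_k<y_1+(C+1)(y_M-y_1)\le y_L .
$$
So $A$ is contained in the set of indices of the $L$ smallest coordinates. That set is uniformly random, and it meets $W$ with probability at most $2mL/n$. This is at most $\eta$ for large $n$, which proves (b). $\square$
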